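# A short convergence proof for sampling-based decomposition algorithms for multistage stochastic linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem of Linowsky and Philpott for sampled Benders decomposition. The setting is a multistage stochastic linear program with nonempty bounded feasible regions and finitely supported, stagewise independent right-hand sides. We assume that the cut samples are eventually nonempty and that the probabilities in the sample-intersection property are bounded away from zero given the past. Without this reading of the property the theorem is false. The proof divides the states into finitely many cells, determined by the true value functions, and shows that every cell visited infinitely often receives an exact cut. With probability 1, the lower bound and the first-stage decision are then optimal from some iteration on. Neither primal nor dual solutions need be extreme points.

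**Keywords:** Multistage stochastic programming, Benders decomposition, sampling, finite convergence.

## 1 Introduction

Large multistage stochastic linear programs are commonly solved by building cuts along sampled scenarios. The approach began with the SDDP method of Pereira and Pinto [12], and its variants include CUPPS [1], AND [2] and ReSa [8]. Linowsky and Philpott [11] placed these methods in one class, in which a cut may combine a few new dual solutions with old ones. Their main result (Theorems 10 and 11 of [11]) says that, under two sampling conditions and with probability 1 (wp1), the lower bounds tend to the optimal value and all accumulation points of the first-stage decisions are optimal. Their proof, following Chen and Powell [1], bounds the dual solutions and estimates errors along nested convergent subsequences.

The simplest earlier proof that we know for such algorithms is that of Philpott and Guan [13], who also pointed out an independence assumption implicit in [1] and [11]. They work with their own sampling conditions and proceed in two parts. An induction on the stages shows that extreme-point dual solutions yield only finitely many distinct cuts. A second argument shows that the final collection of cuts gives an optimal solution. The same plan is followed in [7]. Other analyses treat nonlinear problems or give rates, using Lipschitz bounds together with compactness [6], covering [9] or a potential function [10]. See [5] for a survey.

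In this paper we do not count cuts, bound their slopes, or show that the approximations stop changing. We use only that the epigraph of the *true* value function has finitely many faces. This divides the states, before the algorithm starts, into finitely many cells on which exactness spreads from one point to the whole cell. One backward induction, with no limits or error terms, then proves the theorem. It also gives finite convergence, and it allows arbitrary optimal dual solutions, for which the number of distinct cuts can be infinite.

The ingredients have precedents. The induction on stages goes back to [1]. Our cells play the part of the binary states of Zou, Ahmed and Sun [15] and of the neighbourhoods of saturated points in Lan [9]. The polyhedral fact behind them is classical, and related partitions appear in [3] and [4]. Our contribution is to use these cells in place of the counting of cuts.

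One hypothesis needs care. As printed, the sample-intersection property of [11] asks only that certain probabilities be positive, and this does not imply convergence (Remark 6). We require them to be bounded away from zero conditionally on the past. In fact we use only a consequence, called (R) below, which we derive directly. It is a special case of the assertion of [11, Lemma 5], the only route by which the sampling conditions enter that paper's proof. Our theorem therefore also holds under any other reading that makes that lemma valid.

Section 2 describes the problem and the algorithms, and section 3 proves convergence. Section 4 checks the sampling hypothesis for the four methods named above. From linear programming we use duality and two standard facts [14]: a projection of a polyhedron is a polyhedron, and a polyhedron has finitely many faces.

## 2 Multistage decomposition

We consider problems with $T\ge 2$ stages under the assumptions of [11].

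A.1 Only the right-hand sides of the constraints are random.

A.2 Stage $t\geq 2$ has a finite set of outcomes $\Omega_t=\{\omega_{t1},\dots,\omega_{tq_t}\}$, with probabilities $p_{ti}>0$.

A.3 The outcomes of different stages are independent.

A.4 Each stage has a nonempty bounded feasible region, whatever the outcomes and the preceding feasible decisions.

Write $b_{ti}(x)=\omega_{ti}-B_{t-1}x$ for the right-hand side at stage $t$ when the previous decision, or *state*, is $x$ and the outcome is $\omega_{ti}$. Starting from $\mathcal Q_{T+1}\equiv0$, define

$$
V_t(b)=\min\{c_t^\top x+\mathcal Q_{t+1}(x)\mid A_tx=b,\ x\ge0\},\qquad t=1,\dots,T, \tag{$LP_t$}
$$

$$
\mathcal Q_t(x)=\sum_{i=1}^{q_t}p_{ti}\,V_t(b_{ti}(x)),\qquad t=2,\dots,T. \tag{1}
$$

An infeasible problem has value $+\infty$. The aim is to solve $[LP_1]$ for a given $b_1$. Its value is $Q_1=V_1(b_1)$.

Written out over the scenario tree, $[LP_t]$ is a single linear program with $b$ in its right-hand side. Hence the epigraph $\{(b,v)\mid v\ge V_t(b)\}$ is a projection of a polyhedron, and so a polyhedron. By A.4, $V_t$ is never $-\infty$ and is finite at every right-hand side that the algorithms meet.

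The algorithms replace $\mathcal Q_{t+1}$ by the maximum of finitely many affine functions $g_j(x)=\alpha_j-\beta_j^\top x$, called *cuts*. Cuts are never removed. The approximate problem is

$$
\min\{c_t^\top x+\theta\mid A_tx=b,\ x\ge0,\ \theta\ge g_j(x)\text{ for all }j\}. \tag{$AP_t$}
$$

Let $C_t^k(b)$ be its value with the cuts present at the start of iteration $k$, and abbreviate $C_1^k(b_1)$ to $C_1^k$. The only cut for $\mathcal Q_{T+1}$ is the zero function, so $C_T^k=V_T$.

We record an optimal dual solution $(\pi,\rho)$ of $[AP_t]$ at $b$ as the affine function

$$
\ell(b')=\pi^\top b'+\sum_j\rho_j\alpha_j ,
$$

and call it a *dual function*. The dual constraints do not involve $b$. So by duality, $\ell$ is at most the value of $[AP_t]$ at every right-hand side, with equality at $b$.

While there is no cut for $\mathcal Q_{t+1}$, we give $\theta$ and $[AP_t]$ the value $-\infty$, accept any feasible $x$, and record no dual function. This corresponds to the trivial initial cut in [11].

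### 2.1 The class of algorithms

Each stage $t\ge2$ keeps a pool $\mathcal D_t$ of dual functions, initially empty.

**Definition 1 (Sampled cut)** *A sampled cut for $\mathcal Q_t$ at the state $\bar x$, with sample $\Omega_t^k\subseteq\Omega_t$, is obtained in three steps.*

1. *For each $\omega_{ti}\in\Omega_t^k$, solve $[AP_t]$ at $b_{ti}(\bar x)$ with the current cuts, and put the dual function in $\mathcal D_t$.*
2. *For each $i=1,\dots,q_t$, choose $\ell_i\in\mathcal D_t$ with the largest value at $b_{ti}(\bar x)$.*
3. *Add the cut $g(x)=\sum_i p_{ti}\,\ell_i(b_{ti}(x))$.*

*If the pool is still empty after the first step, no cut is added.*

For a sampled outcome, [11] takes $\ell_i$ to be the dual function just computed. This is a valid choice in the second step, since it attains the current value of $[AP_t]$, which no member of the pool exceeds.

**Lemma 2** *Every member of $\mathcal D_t$ is at most $V_t$, every cut for $\mathcal Q_t$ is at most $\mathcal Q_t$, and $C_t^k\le V_t$.*

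**Proof:** Take the dual functions and cuts in the order of their creation. If the existing cuts for $\mathcal Q_{t+1}$ lie below it, then the value of $[AP_t]$ is at most $V_t$, and hence so is a new dual function. If the members of $\mathcal D_t$ lie below $V_t$, then by (1) a new cut lies below $\mathcal Q_t$. □

**Multi-stage Sampled Benders Decomposition (MSBD).** For $k=1,2,\dots$ do the following.

*Step 1 (Candidate solutions).* Sample a path $\omega_2^k,\dots,\omega_T^k$ and put $b_1^k=b_1$. For $t=1,\dots,T-1$, find an optimal solution $(x_t^k,\theta_{t+1}^k)$ of $[AP_t]$ at $b_t^k$, and put $b_{t+1}^k=\omega_{t+1}^k-B_tx_t^k$.

*Step 2 (Cut generation).* For $t=2,\dots,T$, in any order, choose a sample $\Omega_t^k$ and compute a sampled cut for $\mathcal Q_t$ at $x_{t-1}^k$.

Increasing order in Step 2 gives the algorithm of [11], and decreasing order gives its backward-pass version. Any measurable choice of optimal primal and dual solutions is allowed.

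Say that iteration $k$ *hits* $\omega_{ti}$ if $\omega_t^k=\omega_{ti}$ and $\omega_{ti}\in\Omega_t^k$. Let $\mathcal F_t^k$ be the $\sigma$-field generated by the first $k-1$ iterations together with $\omega_2^k,\dots,\omega_{t-1}^k$ and $x_1^k,\dots,x_{t-1}^k$.

**Definition 3 (Cut-sampling property, CSP)** *Wp1, for each $t$ the sample $\Omega_t^k$ is nonempty for all large $k$.*

**Definition 4 (Uniform sample-intersection property, USIP)** *There is $\delta\in(0,1]$ such that for all $t$, $i$ and $k$,*

$$
\Pr[\,k\text{ hits }\omega_{ti}\mid\mathcal F_t^k\,]\ \ge\ \delta\,\Pr[\,\Omega_t^k\ne\emptyset\mid\mathcal F_t^k\,].
$$

The property printed in [11], called SIP, is that $\Pr[k\text{ hits }\omega_{ti}]>0$ whenever $\Omega_t^k\neq\emptyset$. The two agree when $(\omega_t^k,\Omega_t^k)$ is independent of $\mathcal F_t^k$ and its distribution does not depend on $k$.

**Lemma 5** *CSP and USIP imply the following recurrence property.*

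> (R) *For each $t$, each $i$ and each Borel set $S$ of states, wp1: if $x_{t-1}^k\in S$ for infinitely many $k$, then infinitely many of these $k$ hit $\omega_{ti}$.*

**Proof:** This is the usual conditional Borel–Cantelli argument. Call $k$ a *visit* if $x_{t-1}^k\in S$. Call a visit a *miss* if $\Omega_t^k\ne\emptyset$ and $k$ does not hit $\omega_{ti}$. By USIP, a miss has probability at most $1-\delta$ given $\mathcal F_t^k$.

Fix $n$, and let $G_m$ be the event that the first $m$ visits after iteration $n$ exist and are misses. The event that $G_{m-1}$ occurs and $k$ is the $m$th visit after $n$ belongs to $\mathcal F_t^k$. Conditioning on $\mathcal F_t^k$ and summing over $k$ gives $\Pr[G_m]\le(1-\delta)\Pr[G_{m-1}]$. Thus $\Pr[\bigcap_m G_m]=0$ for every $n$. So wp1, if there are infinitely many visits, infinitely many are not misses. By CSP, all but finitely many of those are hits. □

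**Remark 6** The following example, which is not used in the proof, shows that CSP and the printed SIP do not suffice. Let $T=3$, with $\omega_2$ uniform on $\{0,2\}$ and $\omega_3$ uniform on $\{-1,1\}$. The first two stages force $x_1=0$ and $x_2=\omega_2$ at no cost. The third is

$$
\min\{y\mid y-s=\omega_3-x_2,\ \ y+u=2,\ \ y,s,u\ge0\}.
$$

Its value is $\max(\omega_3-x_2,0)$, so $Q_1=1/4$. When $\omega_3-x_2<0$, its only optimal dual solution is zero. Hence, if it is never solved with $(x_2,\omega_3)=(0,1)$, all cuts for $\mathcal Q_3$ vanish and $C_1^k\le0$ for all $k$.

Draw the paths independently from the true distribution, take $\Omega_2^k=\Omega_2$, and use either of these rules.

(a) Independently of everything else, let $\Omega_3^k=\{1\}$ with probability $4^{-k}$, and $\Omega_3^k=\{-1\}$ otherwise.

(b) Let $\Omega_3^k=\{1\}$ if $\omega_2^k=2$, and $\Omega_3^k=\{-1\}$ otherwise.

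Both rules satisfy CSP and SIP. Under (a), convergence fails with probability at least $1-\sum_k4^{-k}=2/3$. Under (b) it always fails, although each third-stage outcome is hit with probability $1/4$ in every iteration. So neither the uniformity nor the conditioning can simply be dropped from Definition 4.

## 3 Convergence of the algorithm

We first construct the cells, and then carry out the induction on stages.

**Lemma 7** *For each $t\ge2$ the states $x_{t-1}$ can be partitioned into finitely many Borel sets, called cells, which depend only on the problem data and have the following property. For every affine $\ell\le V_t$ and every $i$, if*

$$
\ell(b_{ti}(x))=V_t(b_{ti}(x))
$$

*at one point $x$ of a cell, then this equation holds throughout the cell.*

**Proof:** The inequality $v\ge\ell(b)$ is valid on the epigraph of $V_t$. The points of the epigraph where it is an equality therefore form a face, possibly empty. The projection of this face is the contact set $\{b\mid\ell(b)=V_t(b)\}$. So, as $\ell$ varies, only finitely many contact sets $F_1,\dots,F_m$ occur, and each is a polyhedron. Put two states in the same cell when they satisfy the same conditions among the finitely many conditions $b_{ti}(x)\in F_j$. □

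Say that stage $t$ is *eventually exact* if $C_t^k(b_t^k)=V_t(b_t^k)$ for all large $k$.

**Lemma 8** *Suppose that (R) holds, that $2\le t\le T$, and that stage $t$ is eventually exact wp1. Then wp1 stage $t-1$ is eventually exact, and $x_{t-1}^k$ solves $[LP_{t-1}]$ at $b_{t-1}^k$ for all large $k$.*

**Proof:** There are finitely many cells and outcomes. So outside a null set, stage $t$ is eventually exact and the implication in (R) holds for every cell and every $i$. Fix such a run, and let $S$ be a cell that contains $x_{t-1}^k$ for infinitely many $k$.

For each $i$, use (R) to choose an iteration $k_i$ that has $x_{t-1}^{k_i}\in S$, hits $\omega_{ti}$, and is late enough for stage $t$ to be exact. This iteration stores a dual function $\ell_i^*$ computed at $b=b_{ti}(x_{t-1}^{k_i})=b_t^{k_i}$. By Lemma 2 and duality,

$$
V_t(b)\ \ge\ \ell_i^*(b)\ \ge\ C_t^{k_i}(b)\ =\ V_t(b).
$$

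By Lemma 7, $\ell_i^*(b_{ti}(x))=V_t(b_{ti}(x))$ for all $x\in S$.

Now consider the cut $g$ made in iteration $r=\max_ik_i$, at the state $\bar x=x_{t-1}^r\in S$. The pool contains every $\ell_i^*$, so each maximizer $\ell_i$ in Definition 1 also equals $V_t$ at $b_{ti}(\bar x)$. Applying Lemma 7 to each $\ell_i$ and averaging over $i$ gives

$$
g=\mathcal Q_t\quad\text{on }S .
$$

Hence $\theta_t^k\ge g(x_{t-1}^k)=\mathcal Q_t(x_{t-1}^k)$ whenever $k>r$ and $x_{t-1}^k\in S$.

Each of the finitely many cells is thus either visited finitely often or receives such a cut. So $\theta_t^k\ge\mathcal Q_t(x_{t-1}^k)$ for all large $k$. For these $k$, Lemma 2 and the feasibility of $x_{t-1}^k$ give

$$
\begin{aligned}
V_{t-1}(b_{t-1}^k)\ \ge\ C_{t-1}^k(b_{t-1}^k)
&=c_{t-1}^\top x_{t-1}^k+\theta_t^k\\
&\ge c_{t-1}^\top x_{t-1}^k+\mathcal Q_t(x_{t-1}^k)\ \ge\ V_{t-1}(b_{t-1}^k).
\end{aligned}
$$

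Equality holds throughout, which proves both claims. □

**Theorem 9** *Assume A.1–A.4. Suppose that MSBD satisfies CSP and USIP, or more generally that it satisfies (R). Then wp1, for all sufficiently large $k$,*

$$
C_1^k=Q_1\qquad\text{and}\qquad x_1^k\text{ is optimal for }[LP_1].
$$

*In particular, wp1, $C_1^k\to Q_1$ and every accumulation point of $\{x_1^k\}$ is optimal for $[LP_1]$.*

**Proof:** By Lemma 5 we may assume (R). Stage $T$ is eventually exact because $C_T^k=V_T$. Apply Lemma 8 for $t=T,\dots,2$. The claim about accumulation points follows because the optimal set of $[LP_1]$ is a polyhedron, and so is closed. □

## 4 Convergent sampling algorithms

Two observations extend Theorem 9 to methods that follow several paths in an iteration.

First, as noted in [11], one may designate a single path and regard the others as a source of extra cuts. Lemma 2 covers the extra cuts and dual functions. The proof of Lemma 8 uses only the designated path, and only cuts made with a nonempty sample. So it is enough for that path to satisfy (R).

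Second, (R) holds without CSP if there is $\delta>0$ such that, from some fixed iteration on,

$$
\Pr[\,k\text{ hits }\omega_{ti}\mid\mathcal F_t^k\,]\ge\delta\qquad\text{for all }t,i. \tag{2}
$$

To see this, repeat the proof of Lemma 5 for large $n$, counting every visit that is not a hit as a miss.

We take the four methods as they are described in [11, section 4]. We assume that each forward outcome at stage $t$ is drawn with the probabilities $p_{ti}$, independently of earlier iterations and of the draws and decisions at earlier stages. Let $p=\min_{t,i}p_{ti}$.

**Example 1 (SDDP [12]).** Several paths are drawn, and cuts are computed along each with $\Omega_t^k=\Omega_t$. The first path satisfies (2) with $\delta=p$.

**Example 2 (CUPPS [1]).** There is one path, and $\Omega_t^k=\{\omega_t^k\}$. Again (2) holds with $\delta=p$.

**Example 3 (AND [2]).** Only some of the sampled nodes of each stage are continued, and a cut with the full sample is computed at each of these. Suppose that at least one node is continued at each stage up to $T-1$. Suppose also that the numbers and positions of the sampled and continued nodes are chosen independently of the outcomes in that iteration. Designate the path to the first continued node of stage $T-1$, completed by an independent draw of $\omega_T^k$. It satisfies (2) with $\delta=p$.

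**Example 4 (ReSa [8]).** Paths are drawn as in SDDP, but at each stage only some of them receive a cut. Suppose that there are at most $N$ paths per iteration. Suppose also that, from some fixed iteration on, those receiving a cut at each stage include one chosen uniformly by a fresh draw. On the first path put $\Omega_t^k=\Omega_t$ if it receives a cut, and $\Omega_t^k=\emptyset$ otherwise. Then (2) holds with $\delta=p/N$.

Under these conditions the conclusion of Theorem 9 holds for all four methods.

## 5 Conclusions

Under A.1–A.4 and the recurrence property (R), finite convergence of sampled Benders decomposition follows from the polyhedral structure of the problem, whichever optimal solutions the solver returns. Once a stage is exact, one hit for each outcome within a cell produces a cut that is exact on the whole cell. Because the cells are fixed in advance, the probabilistic argument concerns only finitely many given sets. It is never applied to a subsequence chosen with knowledge of the whole run.

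The proof gives no useful rate, since the number of cells can be very large. It also relies on polyhedral value functions and exactly solved subproblems. For nonlinear problems and for complexity bounds, see [6], [9] and [10].
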